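# Exact Noise Thresholds for Stable Analog Simulation of Discrete Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A discrete recurrent neural network has a stable analog simulation if the weights are large and the noise is small. We determine exactly how much noise can be tolerated. The activation function is continuous and monotone with different finite limits, and every neuron, input neurons included, suffers a worst-case error of at most $\delta$ at each step. The simulating network may have any size. It reads one symbol per step and shows each output bit in one neuron after a constant delay. With the spectral norm of the recurrent weights below $g$, all discrete networks can be simulated if and only if $\delta$ is less than a quarter of the range of the activation function and less than the explicit threshold $\mu(g)$ for keeping one bit in one neuron. If only the second condition fails, exactly the definite automata remain. If the first fails, no output bit depends on two input bits. When $g$ bounds the total weight of each neuron instead, computing can be harder than storing: for saturated-linear neurons with outputs as precise as the inputs, the threshold is exactly $\mu(g)/2$. Finally, for exact inputs and unrestricted weights, the computable Boolean functions are characterized, and infinitely many further thresholds appear.

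**Keywords:** stable simulation, analog neural network, bounded noise, noise threshold, finite automaton

## 1 Introduction

Finite networks of threshold neurons have the power of finite automata. Learning algorithms and analog devices use continuous activation functions, and a network of this kind may lose track of the automaton state on a long input. Omlin and Giles [13] constructed second-order sigmoid networks in which this does not happen. Šíma [14] proved that rescaling the weights turns every discrete network into a stable first-order analog network of the same size, for any activation function with different finite limits. A similar construction is due to Maass and Orponen [10]. Conversely, bounded analog systems that withstand noise recognize only regular languages [4, 10].

These simulations need strong weights and weak noise. In [14], the admissible error decreases with the fan-in and the weights of the simulated network, and the analog weights grow without bound as the error approaches this limit. Carrasco et al. [3] looked for the smallest weights that stabilize several encodings of automata. Such results are sufficient conditions for particular constructions. They do not say what the best network can do with given weights and given noise.

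The negative results concern other regimes. If the weights make the network a contraction, then it is approximated by a definite automaton, whose output depends only on a bounded number of recent symbols (Hammer and Tiňo [7], see also [12]). Hammer and Tiňo also implement every definite automaton by a contractive network. Gaussian noise restricts networks to definite languages regardless of the weights [11]. For Boolean gates that fail at random, the search for the largest tolerable noise goes back to von Neumann [16], and it has been completed for certain classes of formulas (e.g. [6]). We know of no earlier matching conditions for recurrent analog networks at a prescribed positive level of bounded noise.

In this paper we find such conditions. Let the activation function be continuous and monotone with limits $a\neq b$, let all neurons and inputs be subject to errors up to $\delta$, and let the recurrent weight matrix have spectral norm less than $g$. We prove that all finite automata, and thus all discrete networks, can be simulated in real time with a constant output delay if and only if
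$$\delta<\min\left\{\mu(g),\ \frac{|b-a|}{4}\right\},$$
where $\mu(g)$ is the threshold for keeping one bit in one neuron (Theorem 1). The tolerance therefore does not depend on the simulated network at all. The necessity holds for every size, architecture and internal encoding. Unlike in [14], neither the size nor the symmetry of a network is preserved. For the hyperbolic tangent we show that the size must diverge as $\delta$ approaches $\mu(g)$, even for a two-state automaton (Theorem 2).

Two other natural models behave differently. If $g$ bounds the total weight of every neuron, then for the usual sigmoids there is a range of noise in which a bit can be kept forever while parity cannot be computed. For the saturated-linear function and outputs as precise as the inputs, this range is exactly $\mu(g)/2\le\delta<\mu(g)$ (Theorem 3). If the inputs are exact and the weights are unrestricted, then the quarter of the range is the first of the thresholds $1/4,1/3,3/8,\ldots$, between which we identify the computable Boolean functions (Theorem 4).

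Several tools are borrowed. The high-gain neuron is that of [14, 10]. The quantity $\mu(g)$ is a form of the static noise margin of a logic gate [9]. Running an automaton at full speed with slow gates goes back to Arden [1], and we compose transitions in parallel as in [8]. Our averaging argument is related to the summability criterion of threshold logic [5]. The last section adapts an induction of Baker and Pixley [2] and an example of Taylor and Zwicker [15].

## 2 One-Neuron Thresholds

A *noisy neuron* with inputs $y_1,\ldots,y_n$ has the *excitation* $z$ and the *state* $y$ given by
$$z=w_0+\sum_{i=1}^n w_iy_i,\qquad y=\sigma(z)+e,\qquad |e|\le\delta. \tag{1}$$
The *noise* $e$ is otherwise arbitrary. The *total weight* of the neuron is $\sum_{i=1}^n|w_i|$.

Throughout, $\sigma$ is continuous and nondecreasing with limits $-1$ and $1$, and $0<\delta<1$. Bits are written as $\pm1$, with $1$ standing for true. Any continuous monotone function with different finite limits is brought to this form by an affine change of the states. A quarter of the range now equals $1/2$. For $g>0$ define
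$$\mu(g)=\frac12\,\sup_{z\le z'}\left(\sigma(z')-\sigma(z)-\frac{z'-z}{g}\right). \tag{2}$$

The lower bounds compare several computations whose noise is chosen jointly. Given two excitations $z,z'$ of a neuron, the *merging noise* moves $\sigma(z)$ and $\sigma(z')$ towards their mean, each by $\delta$ or until they meet. The distance between the resulting states is
$$\bigl(|\sigma(z)-\sigma(z')|-2\delta\bigr)_+,\qquad\text{where } s_+=\max(s,0). \tag{3}$$

**Lemma 1** *(i) If $\delta<\mu(g)$, then there are numbers $\theta_0<\theta_1$ and a neuron with one input of weight $0<w<g$, called a relay, whose state is at least $\theta_1$ whenever its input is at least $\theta_1$, and at most $\theta_0$ whenever its input is at most $\theta_0$.*

*(ii) If $\delta\ge\mu(g)$, then the distance (3) is at most $|z-z'|/g$. It vanishes when $|z-z'|$ is below a positive constant depending on $\sigma$ and $\delta$.*

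**Proof:** In case (i), choose $z_0<z_1$ with $\sigma(z_1)-\sigma(z_0)-2\delta>(z_1-z_0)/g$ and put
$$\theta_0=\sigma(z_0)+\delta,\qquad \theta_1=\sigma(z_1)-\delta,\qquad w=\frac{z_1-z_0}{\theta_1-\theta_0}<g. \tag{4}$$
The relay has the excitation $z_0+w(y-\theta_0)$ on input $y$. Part (ii) follows from (2) and the uniform continuity of $\sigma$. □

A relay that reads its own state keeps a bit forever. We will also use *high-gain* neurons. If a linear form is at least $\beta$ in some situations and at most $\alpha<\beta$ in others, then multiplying it by $2X/(\beta-\alpha)$ and adding a bias yields excitations at least $X$ and at most $-X$, respectively. Here $X>0$ is arbitrary.

The next lemma limits what any gain can achieve. Call two tuples of real numbers *separated* if all members of one are strictly greater than all members of the other. Tuples with equal means are not separated. Since $\sigma$ is monotone, applying it to tuples that are not separated cannot separate them.

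**Lemma 2** *Let $\delta\ge1-1/k$. If two $k$-tuples of numbers from $[-1,1]$ are not separated, then their means can be made equal by changing each member by at most $\delta$.*

**Proof:** Some member of the first tuple is at most some member of the second. Pair these two, and pair the others arbitrarily. This shows that the difference $\Delta$ of the means is at most $2(k-1)/k\le2\delta$. By symmetry, $|\Delta|\le2\delta$. Subtract $\Delta/2$ from the first tuple and add $\Delta/2$ to the second. □

For particular activation functions, $\mu$ is easy to compute. If $\sigma$ is odd and concave on $[0,\infty)$, then
$$|\sigma(z)-\sigma(z')|\le2\sigma\!\left(\frac{|z-z'|}{2}\right),\qquad \mu(g)=\max_{s\ge0}\,\bigl(\sigma(gs)-s\bigr). \tag{5}$$
Thus, for $g>1$, the *saturated-linear* function $\sigma(z)=\max(-1,\min(1,z))$ has $\mu(g)=1-1/g$, and the hyperbolic tangent has
$$\mu(g)=\sqrt{1-1/g}-\frac1g\operatorname{artanh}\sqrt{1-1/g}. \tag{6}$$
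For the standard sigmoid $1/(1+e^{-z})$ in its own units, the threshold at weight $g$ is one half of the value (6) at $g/4$. It is about $0.031$ for $g=5$ and $0.133$ for $g=8$, and it reaches a quarter of the range at $g\approx14.4$.

## 3 Neural Network Simulation

An *analog network* of size $N$ with $r$ input neurons reads symbols $u(t)\in\{-1,1\}^r$, $t=0,1,\ldots$, and evolves by
$$x(t)=u(t)+e'(t),\qquad y(t+1)=\sigma\bigl(Wy(t)+Ux(t)+c\bigr)+e(t+1) \tag{7}$$
from $y(0)=y^0+e(0)\in\Re^N$. All components of $e(t)$ and $e'(t)$ have absolute value at most $\delta$. A choice of the symbols and of the noise determines a *run*. We write $\|W\|_p$ for the operator norm of $W$ on $\ell_p$, so that $p=2$ gives the spectral norm. In this section $U$ and $c$ are unrestricted.

An *automaton* is deterministic and finite, has the alphabet $\{-1,1\}^r$, and assigns a vector $\lambda(q)$ of output bits to each state $q$. Let $q_t$ be its state after $u(0),\ldots,u(t-1)$. A discrete network with $n$ neurons is an automaton with $2^n$ states, and its output may be its entire state. An automaton is *definite* if there is $k$ such that, for all $t\ge k$, $\lambda(q_t)$ is one fixed function of the last $k$ symbols. The *parity* automaton has $r=1$ and $\lambda(q_t)=u(0)\cdots u(t-1)$.

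A network *simulates* an automaton if there is a *delay* $d$ such that, in every run and for every $t\ge0$, the signs of designated output neurons at time $t+d$ are $\lambda(q_t)$.

**Theorem 1** *Let $1\le p<\infty$ and $g>0$.*

*(i) If $\delta<1/2$ and $\delta<\mu(g)$, then every automaton is simulated by a network with $\|W\|_p<g$. When all other parameters are fixed, the size is polynomial and the delay is polylogarithmic in the number $m$ of states.*

*(ii) If $\mu(g)\le\delta<1/2$, then the networks with $\|W\|_p<g$ simulate exactly the definite automata.*

*(iii) If $\delta\ge1/2$ and an automaton is simulated by a network with arbitrary weights, then for every $t$, each bit of $\lambda(q_t)$ depends on at most one of the $rt$ input bits.*

Near the threshold, our analog gates need many steps to recover from one logical operation. We first show that this need not reduce the rate at which symbols are read.

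A *$\tau$-circuit* is a finite directed multigraph, possibly with cycles, in which each edge has a sign and an integer *length* $\ell\ge\tau$. Each node $v$ carries a bit $s_v(t)$ at every integer time $t$. There are $r+1$ input nodes. For $t\ge0$ they carry $u(t)$ and a *marker* equal to $1$, and for $t<0$ they all carry $-1$. Every other node is a *gate* with one or two incoming and at most two outgoing edges. Its bit $s_v(t)$ is the conjunction of the bits $\pm s_{v'}(t-\ell)$ over its incoming edges $(v',v)$.

**Lemma 3** *For every automaton and integer $\tau\ge2$ there is a $\tau$-circuit, with gate values at times $t\le0$ independent of the input, in which designated gates carry $\lambda(q_t)$ at time $t+d$. For fixed numbers of input and output bits, the sum of the edge lengths is polynomial in $m$ and $\tau$, and $d=O(\tau\log^2(m\tau))$. A definite automaton also has an acyclic $\tau$-circuit (without these bounds).*

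**Proof:** Treat the symbols at negative times as blanks that leave the state unchanged, and put $q_t=q_0$ for $t<0$. Write states as unit vectors, and let $M_t$ be the Boolean transition matrix of the word $u(t-T)\ldots u(t-1)$. For every $T\ge1$ and all integers $t$,
$$q_t=M_tq_{t-T}. \tag{8}$$

We use three acyclic Boolean circuits built of the allowed gates, each of size polynomial in $m$ and $T$. The first computes $M_t$ from $T$ symbols and their markers by a balanced tree of matrix products, in depth $O(\log^2(mT))$. The second evaluates (8). It starts with a level of gates that copy its arguments, and it has $H=O(\log(2m))$ levels, independently of $T$. The third computes $\lambda(q_t)$ in depth $O(\log(2m))$.

Arrange these circuits in consecutive levels, and let level $i$ work on instance $t$ at time $t+i\tau$. An edge from level $i$ to level $j>i$ gets the length $(j-i)\tau$. An edge that supplies a bit of the symbol or marker from time $t-k$ to level $j$ gets the length $j\tau+k$. Finally, connect the last level of the second circuit to its first level to supply $q_{t-T}$. These edges must have the length $T-(H-1)\tau$, which equals $\tau$ if we choose $T=H\tau$. Gate values at times $t\le0$ belong to negative instances and involve only blanks.

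For a definite automaton, $\lambda(q_t)$ is a function of the last $k$ symbols and markers, so no feedback is needed. □

**Proof of Theorem 1:** (i) We replace the parts of a $\tau$-circuit by groups of neurons. A neuron will read only the mean states of the groups that feed it. A small group can then read a large one with a high gain at little cost in norm, and relays can slowly restore the group size.

Fix $\delta<\delta_1<1/2$ and the relay (4). A group holds the bit $1$ (or $-1$) *weakly* if all its states are at least $\theta_1$ (or at most $\theta_0$). It holds a bit *strongly* if all its states are within $\delta_1$ of that bit. Choose $X$ so large that excitations at least $X$, or at most $-X$, make a group hold the corresponding bit both weakly and strongly.

A group of relays passes on a weakly held bit. A high-gain group can read an input neuron, or a bit held in either sense, and hold this bit or its negation in both senses. It can do the same for the conjunction of two strongly held bits. Indeed, the average of the two means is at least $1-\delta_1$ if both bits are true, and at most $\delta_1<1-\delta_1$ otherwise. Let $K$ bound the total weights of all these high-gain neurons. It does not depend on the group sizes. Choose integers $k\ge1$ and $R\ge2$ with
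$$w\left(1+\frac1k\right)^{1/p}<g,\qquad K\left(\frac2R\right)^{1/p}<g, \tag{9}$$
and apply Lemma 3 with $\tau=R^3k+2$.

Replace every gate by a high-gain group of size $Rk$. Replace every edge of length $\ell$ by a chain of $\ell-1$ groups, consisting of

- a first high-gain group of size $k$;
- relay groups whose sizes increase by one up to $R^3k$ and then stay constant;
- a last high-gain group of size $R^2k$, which applies the sign of the edge.

The marker is constant for $t\ge0$ and is absorbed in the biases. Initialize each neuron to $\sigma(\pm X)$ according to the circuit values at the appropriate nonpositive time. By induction on $t$, the group of a gate $v$ holds $s_v(t)$ at time $t$, and the $i$th group of an edge leaving a node $v$ holds $s_v(t-i)$, with the sign applied in the last group. Hence the network simulates the automaton, with the stated size and delay.

It remains to estimate $\|W\|_p$. The nonzero entries of $W$ lie in blocks with pairwise disjoint rows and pairwise disjoint columns. A block connects two consecutive groups of a chain, or the last groups of at most two chains to a gate, or a gate to the first groups of at most two chains. Thus $\|W\|_p$ is the largest norm of a block. By Hölder's inequality, a block with $n$ columns, $n'$ rows and entries of absolute value at most $\kappa/n$ has norm at most
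$$\kappa\,(n'/n)^{1/p}. \tag{10}$$
For relay blocks, $\kappa=w$ and $n'/n\le1+1/k$. For the others, $\kappa\le K$ and $n'/n\le2/R$. Now (9) gives $\|W\|_p<g$.

(ii) Suppose that a network with $\|W\|_p<g$ simulates an automaton. Take the states reached without noise after any two words. Continue both runs with the same symbols, no input noise, and the merging noise in every neuron. By Lemma 1(ii), each step multiplies the $\ell_p$ distance of the states by at most $\|W\|_p/g<1$. The initial distance is bounded independently of the words. By the last assertion of that lemma, the states coincide after a number $k$ of steps that depends only on the network, and they remain equal afterwards. Hence any two words with the same last $k$ symbols give the same output.

Conversely, take an acyclic $2$-circuit for a definite automaton and implement it as in (i), using high-gain groups only. Number the groups so that every connection leads to a smaller number, and give group $i$ the size $R^i$. By (10), $W$ is a sum of a fixed number of matrices of norm at most $KR^{-1/p}$. For large $R$ we obtain $\|W\|_p<g$.

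(iii) Let $f$ be a bit of $\lambda(q_t)$, viewed as a function of the input bits, and let $v^i$ denote the argument $v$ with bit $i$ reversed. Call $i$ *sensitive* at $v$ if $f(v^i)\ne f(v)$.

Suppose that two bits $i\ne j$ are sensitive at some $v$. Consider a pair of runs on $v,v$ and a pair of runs on $v^i,v^j$, all starting in $y^0$ and continued by the same symbols. No input bit separates the two pairs. By Lemma 2 with $k=2$, the input noise can give each input neuron the same mean in both pairs at all times. Assume that all other neurons have equal means at some time. Excitations are affine, so they have equal means too, and their images under $\sigma$ are not separated. By Lemma 2 the noise can equalize the means of the next states. Thus the output neuron never separates the pairs, although it must do so at time $t+d$.

Therefore at most one bit is sensitive at each argument. If $i$ is sensitive at $v$ and $j\neq i$, then $f(v^j)=f(v)$ and $f((v^i)^j)=f(v^i)$, so $i$ is sensitive at $v^j$. It follows that $i$ is sensitive everywhere, and $f$ depends on no other bit. □

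The simulation in [14] keeps the size of the discrete network. The following theorem shows that this is incompatible with reaching the threshold.

**Theorem 2** *Let $\sigma=\tanh$, fix $g$ with $0<\mu(g)<1/2$, and let $\delta=\mu(g)-\varepsilon$. As $\varepsilon\to0^+$, the least size of a network with $\|W\|_2<g$ that simulates parity is $\Omega(\varepsilon^{-1/2})$ and at most polynomial in $1/\varepsilon$.*

**Proof:** All constants depend only on $g$. For the upper bound, let $z_0,z_1$ in (4) attain the supremum (2). Then $g-w=\Omega(\varepsilon)$, so (9) can be satisfied with $R=O(1)$ and $k=O(1/\varepsilon)$.

For the lower bound, suppose that $N\sqrt\varepsilon$ is less than a sufficiently small constant. Call two states *opposite* if they are reached, with some noise, after words of different parity. Continue such a pair with common symbols, no input noise, and the merging noise. The pair stays opposite. Let $D$ and $D'$ be the differences of the states before and after one step, and put $v=WD/g$, so that $\|v\|\le\|D\|$ in the Euclidean norm. Each $D'_i$ is zero or has the sign of $v_i$, and (3) and (5) give
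$$|D'_i|\le F(|v_i|)+2\varepsilon,\qquad F(s)=2\bigl(\tanh(gs/2)-\mu(g)\bigr)_+ .$$

For $s\ge0$ we have $F(s)\le s$, with equality only at $0$ and at one point $s^*>0$. The function $F$ is bounded, vanishes near $0$, and has $F''(s^*)<0$. Hence $s^2-F(s)^2\ge c_1\operatorname{dist}(s,\{0,s^*\})^2$ for some $c_1>0$. Moreover,
$$(D'_i)^2\le F(|v_i|)^2+10\varepsilon,\qquad (v_i-D'_i)^2\le v_i^2-(D'_i)^2+8\varepsilon,$$
where we use $F\le2$ and $|D_i'|\le2$. With $\Lambda=\{0,\pm s^*\}^N$, summation yields
$$\max\left\{c_1\operatorname{dist}(v,\Lambda)^2,\ \|v-D'\|^2\right\}\le\|D\|^2-\|D'\|^2+10\varepsilon N. \tag{11}$$

If a step increases the squared norm, then by (11) the increase is at most $10\varepsilon N$ and $D'$ lies within $O(\sqrt{\varepsilon N})$ of $\Lambda$. Therefore $\|D\|^2$ and $\|D'\|^2$ both lie within $\beta=c_2N\sqrt\varepsilon$ of the same integer multiple of $(s^*)^2$, for a suitable constant $c_2$. The intervals of radius $\beta$ around these multiples are disjoint. Since the squared norm increases only inside such an interval, it never exceeds its initial value by more than $2\beta$.

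Start with a pair whose squared distance is within $\beta$ of the infimum over all opposite pairs, and count time from this moment. No step can then decrease the squared norm by more than $3\beta$. By (11), $v(t)$ is within $\gamma=O(\sqrt\beta)$ of $D(t+1)$ and of a point $n(t)\in\Lambda$. Consequently,
$$\|n(t+1)-Wn(t)/g\|\le3\gamma.$$
As $6\gamma<s^*$, the point $n(t)$ determines $n(t+1)$, and $D(0)$ determines $n(0)$. So the sequence $n(t)$ does not depend on the common symbols.

At the output neuron $o$, however, $D_o(d+1)$ is nonzero, and its sign changes when the first common symbol is reversed. By (3), $D_o(d+1)\ne0$ implies $|v_o(d)|>2\delta/g>\gamma$. Thus $D_o(d+1)$ has the sign of $n_o(d)$, a contradiction. □

## 4 Simulation with Bounded Total Weights

A bound on $\|W\|_p$ with finite $p$ allows some neurons to have a large total weight. We now require every neuron to have total weight less than $g$, counting its connections from the input neurons. The threshold for keeping a bit is still $\mu(g)$, since Lemma 1 and the merging argument of Theorem 1(ii) also apply to $p=\infty$. The threshold for computing can be smaller.

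We call a simulation *precise* if the states of the output neurons are within $\delta$ of the correct bits. This is the requirement of [14] that the outputs be at least as precise as the inputs.

**Theorem 3** *Let $\sigma$ be odd and concave on $[0,\infty)$, let $\mu(g)>0$, and consider networks in which every neuron has total weight less than $g$.*

*(i) If $\delta<\mu(g)/2$, then every automaton can be simulated.*

*(ii) For the saturated-linear function, every automaton can be simulated precisely if and only if $\delta<\mu(g)/2=(g-1)/(2g)$.*

*(iii) If $\sigma$ is saturated-linear or strictly concave on $[0,\infty)$, then there is $\delta_0<\mu(g)$ such that for $\delta\ge\delta_0$ parity cannot be simulated, precisely or not. In the saturated-linear case, $\delta_0=(g-1)/(g+1)$ has this property.*

**Proof:** (i) By (5) and continuity, there are $0<w<g$ and $s_0>0$ such that $\psi(s)=\sigma(ws)-s$ satisfies $\psi(s_0)>2\delta$. On $[0,\infty)$, the function $\psi$ is concave, starts at $0$ and tends to $-\infty$. Define $s_0<s_1<s_2$ by $\psi(s_1)=\delta$ and $\psi(s_2)=-\delta$. Concavity gives $\psi>\delta$ on $[s_0/2,s_1)$ and $\psi<-\delta$ on $(s_2,\infty)$. It also gives $\psi((2s_0+s_2)/3)>\delta$, whence $3s_1-s_2>2s_0$. Choose $\alpha<s_1$ and $\beta>s_2$ with
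$$3\alpha-\beta>2s_0. \tag{12}$$

A neuron with the excitation $wy$ maps $y\in[s,s']$ into $[\sigma(ws)-\delta,\ \sigma(ws')+\delta]$. If we iterate this map from $I=[s_0/2,1+\delta]$, the lower endpoints tend to $s_1$ and the upper ones to $s_2$. Hence, for some $\tau\ge2$, every chain of at least $\tau-1$ such neurons maps $I$ into $[\alpha,\beta]$ and $-I$ into $[-\beta,-\alpha]$. Using the weight $-w$ once negates the bit.

Take the $\tau$-circuit of Lemma 3, and replace each edge of length $\ell$ by a chain of $\ell-1$ neurons and each gate by one neuron. The input states lie in $\pm I$ because $s_0<1-2\delta$. A gate with two incoming edges reads the average of the ends of two chains. This average is at least $\alpha$ if both bits are true and at most $(\beta-\alpha)/2$ otherwise. By (12), these bounds differ by more than $s_0$. Subtract their midpoint and multiply by $w$. The resulting excitation has the correct sign and absolute value at least $ws_0/2$. Since $\psi(s_0/2)>\delta$, the state lies in $I$ or $-I$, as required. A gate with one incoming edge simply has the excitation $wy$.

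Finally, take $\pm(s_1+\delta)$ as the initial states. With noise they lie in $\pm[s_1,s_2]$, because $s_2-s_1\ge2\delta$, and the chains preserve these intervals. The network therefore follows the circuit, and all its total weights are at most $w$.

(ii) For the saturated-linear function, $s_1>1/w$, so we may take $\alpha\ge1/w$ above. Append a chain of $\tau$ neurons to each output gate. Its last neuron is saturated, and the simulation is precise.

Conversely, let $\delta\ge(g-1)/(2g)$, that is, $g(2-4\delta)\le2$. We show that parity has no precise simulation. By Theorem 1(iii) we may assume $\delta<1/2$. Consider four runs without initial or input noise that begin with the four choices of $u(0),u(1)$ and continue with the same symbols. For any quantity $y$ put
$$\Delta y=(y^{++}-y^{+-})+(y^{--}-y^{-+}). \tag{13}$$
Then $\Delta x(t)=0$ for all $t$. We claim that the noise can maintain
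$$|\Delta y_i(t)|\le2-4\delta\qquad\text{for all } i \text{ and } t. \tag{14}$$

This holds initially. If it holds at time $t$, then each of the next excitations satisfies $|\Delta z|\le g(2-4\delta)\le2$. Consider the two brackets in (13) for $\Delta\sigma(z)$. If both are positive, then $\Delta\sigma(z)\le\Delta z\le2$, since $\sigma$ is nondecreasing with slope at most one. Otherwise one bracket is nonpositive and the other is at most $2$. By symmetry, $|\Delta\sigma(z)|\le2$ in all cases. The noise can change this value by any amount up to $4\delta$, which restores (14). Precise outputs for parity would give $|\Delta y_o(2+d)|\ge4-4\delta$ at the output neuron $o$, contrary to (14).

(iii) Suppose first that some real $R\ge1-\delta$ satisfies
$$\sigma(gR/k)-R/k\le\delta\qquad\text{for all integers } k\ge1. \tag{15}$$
For $\nu=0,\ldots,n-1$, consider a pair of runs from $y^0$, one reading only ones and the other reading $-1$ at time $\nu$ and ones otherwise. At time $\nu$ move the two inputs towards each other by $\delta$, and use no other input noise. Use the merging noise in all remaining neurons. Let $h_i^\nu(t)$ be half the distance between the states of neuron $i$ in pair $\nu$. We prove that $\sum_\nu h_i^\nu(t)\le R$ for every neuron and every $t$.

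This is true for the input neuron and for the initial states. Assume it at time $t$, fix a neuron, and write the distance between its next two excitations in pair $\nu$ as $2g\zeta^\nu$. The bound on the total weight gives $\sum_\nu\zeta^\nu\le R$. By (3) and (5), the next half-distance is at most $(\sigma(g\zeta^\nu)-\delta)_+$. If exactly $k\ge1$ of these numbers are positive, then by concavity, monotonicity and (15), their sum is at most
$$k\bigl(\sigma(gR/k)-\delta\bigr)\le R.$$
This completes the induction.

A positive term requires $\zeta^\nu\ge c_3$, where $c_3>0$ depends only on $\sigma$, $g$ and $\delta$. So at any time the output neuron has different states in at most $R/c_3$ pairs. For parity, it must have different states in all $n$ pairs at time $n+d$. This is impossible for large $n$.

It remains to find $R$. For the saturated-linear function take $R=1-\delta$. Condition (15) is immediate for $k=1$. For $k\ge2$ it follows from $(g-1)(1-\delta)\le2\delta$, which means $\delta\ge(g-1)/(g+1)$. For strictly concave $\sigma$, the maximum in (5) is attained at a single point. Choose $R\ge1$ that is not an integer multiple of this point. The left sides of (15) are then all less than $\mu(g)$ and tend to zero, so their supremum $\delta_0$ is less than $\mu(g)$. □

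For the standard sigmoid, Theorem 3 places the threshold in $[\mu(g)/2,\mu(g))$. We have not determined its exact value in this model.

## 5 Simulation with Exact Inputs

Finally, let the inputs be exact, that is, $e'(t)=0$ in (7), and let the weights be unrestricted. Parity is still impossible for $\delta\ge1/2$. Indeed, the two even and the two odd words of length two have equal means, and the induction of Theorem 1(iii) applies to them. Nevertheless, a single neuron can now evaluate any threshold function of the current symbol for every $\delta<1$. We determine what a whole network can add to this.

A network *computes* $f:\{-1,1\}^r\to\{-1,1\}$ if, for some delay $d$, its output neuron has the sign $f(u(t))$ at time $t+d$ in every run and for every $t\ge0$. Call $f$ *$k$-separable* if any at most $k$ true points can be strictly separated from any at most $k$ false points by a hyperplane.

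**Theorem 4** *Let the inputs be exact and $k=\lfloor1/(1-\delta)\rfloor$. A Boolean function is computed by some network if and only if it is $k$-separable. The class of these functions, taken over all $r$, decreases strictly at each of the noise levels $\delta=1-1/k$, $k\ge2$.*

**Proof:** We have $1-1/k\le\delta<1-1/(k+1)$. Suppose that $f$ is not $k$-separable. Repeating points if necessary, take $k$ true and $k$ false points that no hyperplane separates. Use them as the first symbols of $2k$ runs with the same initial state and the same later symbols. The first excitations are affine functions of the first symbol, so none of them separates the two $k$-tuples of runs. By Lemma 2, the noise can equalize the means of all states. As in Theorem 1(iii), it can do so at all later times. Hence the network does not compute $f$.

Conversely, let $f$ be $k$-separable and fix $\eta>0$ with $\delta+\eta<1-1/(k+1)$. For any set $P$ of true points and any set $Q$ of false points, we construct an acyclic network whose output, before its noise is added, is at least $1-\eta$ on $P$ and at most $-1+\eta$ on $Q$. We use induction on $|P|+|Q|$. If both sets have at most $k$ elements, one high-gain neuron suffices.

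Otherwise, by symmetry, let $n=|P|\ge k+1$. Take the networks for the $n$ pairs $(P\setminus\{x\},Q)$, $x\in P$, and equalize their delays by high-gain neurons. The average of their output states is at least $1-2/n-\eta-\delta$ on $P$ and at most $-1+\eta+\delta$ on $Q$. These bounds differ by $2(1-1/n-\eta-\delta)>0$. One more high-gain neuron completes the induction. Taking all true and all false points gives a network for $f$.

It remains to give, for $k\ge2$, a function that is $(k-1)$-separable but not $k$-separable. We use magic squares as in [15], writing an input of $k^2$ bits as a $k\times k$ array $x$ of zeros and ones. Consider the affine space of real $k\times k$ matrices $M$ whose row and column sums are all one. The form $\langle x,M\rangle=\sum_{i,j}x_{ij}M_{ij}$ is constant on this space only if $x_{ij}=\alpha_i+\beta_j$ for some numbers $\alpha_i,\beta_j$. A binary array of this kind is a union of rows or a union of columns. We can therefore fix $M$ so that $\langle x,M\rangle=1$ holds exactly when $x$ is a single row or a single column. Let $f(x)$ be true if and only if $\langle x,M\rangle>1$ or $x$ is a single row.

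The $k$ rows are true, the $k$ columns are false, and they have equal means. So $f$ is not $k$-separable. On the other hand, any $k-1$ true points omit some row. For a small $\eta>0$, subtract $k\eta$ from the entries of $M$ in this row and add $\eta$ to all other entries. The other rows now have the sum $1+k\eta$, the columns have the sum $1-\eta$, and every array that is neither a row nor a column stays on its side of the value $1$. This separates the chosen true points from all false points. □

## References

[1] Arden, D. N.: Delayed-logic and finite-state machines. In *Proceedings of the 2nd Annual Symposium on Switching Circuit Theory and Logical Design*, 133–151, 1961.

[2] Baker, K. A., Pixley, A. F.: Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Mathematische Zeitschrift*, **143**, 165–174, 1975.

[3] Carrasco, R. C., Forcada, M. L., Valdés-Muñoz, M. Á., Ñeco, R. P.: Stable encoding of finite-state machines in discrete-time recurrent neural nets with sigmoid units. *Neural Computation*, **12**, 2129–2174, 2000.

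[4] Casey, M.: The dynamics of discrete-time computation, with application to recurrent neural networks and finite state machine extraction. *Neural Computation*, **8**, 1135–1178, 1996.

[5] Elgot, C. C.: Truth functions realizable by single threshold organs. In *Proceedings of the 2nd Annual Symposium on Switching Circuit Theory and Logical Design*, 225–245, 1961.

[6] Hajek, B., Weller, T.: On the maximum tolerable noise for reliable computation by formulas. *IEEE Transactions on Information Theory*, **37**, 388–391, 1991.

[7] Hammer, B., Tiňo, P.: Recurrent neural networks with small weights implement definite memory machines. *Neural Computation*, **15**, 1897–1929, 2003.

[8] Ladner, R. E., Fischer, M. J.: Parallel prefix computation. *Journal of the ACM*, **27**, 831–838, 1980.

[9] Lohstroh, J., Seevinck, E., de Groot, J.: Worst-case static noise margin criteria for logic circuits and their mathematical equivalence. *IEEE Journal of Solid-State Circuits*, **18**, 803–807, 1983.

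[10] Maass, W., Orponen, P.: On the effect of analog noise in discrete-time analog computations. *Neural Computation*, **10**, 1071–1095, 1998.

[11] Maass, W., Sontag, E. D.: Analog neural nets with Gaussian or other common noise distributions cannot recognize arbitrary regular languages. *Neural Computation*, **11**, 771–782, 1999.

[12] Miller, J., Hardt, M.: Stable recurrent models. In *International Conference on Learning Representations*, 2019. arXiv:1805.10369.

[13] Omlin, C. W., Giles, C. L.: Constructing deterministic finite-state automata in recurrent neural networks. *Journal of the ACM*, **43**, 937–972, 1996.

[14] Šíma, J.: Analog stable simulation of discrete neural networks. *Neural Network World*, **7**, 679–686, 1997.

[15] Taylor, A., Zwicker, W.: Simple games and magic squares. *Journal of Combinatorial Theory, Series A*, **71**, 67–88, 1995.

[16] von Neumann, J.: Probabilistic logics and the synthesis of reliable organisms from unreliable components. In C. E. Shannon and J. McCarthy, editors, *Automata Studies*, 43–98. Princeton University Press, Princeton NJ, 1956.
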